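# Optimal Clustering of Variables in Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustered causal graph is useful when it is small and still identifies the causal effects of interest. We determine how small such a graph can be made and how hard the smallest one is to find. Suppose that $k$ variables must stay unclustered and that the c-components of the treatments contain $s$ variables. Then every causal graph has an identification invariant clustering with $O(k+s+2^{\min(k,s)})$ vertices. This bound is tight, and for fixed $k$ it is attained in linear time. For one treatment and one response, finding the optimum has a sharp threshold. Whether two clusters suffice can be decided in linear time. When three suffice, it is NP-hard to find a clustering with any constant number of clusters. Approximating the optimum within $n^{1-\varepsilon}$ is also NP-hard, and so is detecting a single nontrivial coherent cluster.

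## 1 Introduction

Clustering replaces a set of variables in a causal graph by one vertex. An effect that is identifiable in the clustered graph is identifiable in the original graph (Anand et al., 2023), but the converse can fail. A clustering that loses none of the effects of interest is called *identification invariant*. The natural goal is the smallest such clustering.

Earlier work approaches this goal through classes of well-behaved clusters. Tikka et al. (2023) introduced transit clusters, and Tabell et al. (2026b) applied them to data fusion. Nykänen et al. (2026) gave sufficient conditions for invariance in the larger class of *coherent* clusters. The closest work to ours is that of Tabell et al. (2026a), who defined a coherent class called *conduits*, listed its members in polynomial time and combined them greedily. They note two difficulties: detecting all coherent clusters, and finding the clustering that gives the largest reduction. None of these methods bounds the size of the resulting graph. Among related problems, Xia and Bareinboim (2024) search for maximally coarse clusterings that answer given queries, and Zeng et al. (2025) prove that minimizing the number of edges added by a summary is NP-hard.

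We study all invariant clusterings at once. First, we give an algorithm whose output size depends only on the variables of interest and the c-components of the treatments, and we prove a matching lower bound. Second, we locate the point at which optimal clustering becomes intractable. Two clusters can be found in linear time, whereas a clustering into three may be impossible to approximate efficiently within any constant factor. The three clusters form a variant of the napkin graph (Pearl and Mackenzie, 2018). This contrasts with back-door and front-door sets, which can be found efficiently (van der Zander et al., 2019; Jeong et al., 2022). Third, we show that coherence is itself an obstacle: invariant clusters can be listed with polynomial delay, but finding one coherent cluster is NP-hard. Both difficulties noted by Tabell et al. (2026a) are therefore inherent.

## 2 Notation and Definitions

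Bold letters denote sets. A causal graph $\mathcal G$ has a set $\mathbf V$ of $n$ observed vertices and $m$ edges. The directed edges form no cycle, and each bidirected edge represents an unobserved common cause. We write $\mathcal G[\mathbf F]$ for an induced subgraph. A set $\mathbf F$ is *c-connected* if the bidirected edges of $\mathcal G[\mathbf F]$ connect it, and the maximal c-connected sets are the *c-components*. Every vertex is its own ancestor. Logarithms have base two.

An effect $p(\mathbf y\mid \mathrm{do}(\mathbf x))$ is *identifiable* if it agrees in any two structural causal models (SCMs) that are compatible with $\mathcal G$ and have the same positive distribution $p(\mathbf v)$.

**Definition 1 (Hedge).** Let $\mathbf D$ be the set of ancestors of $\mathbf Y$ in $\mathcal G[\mathbf V\setminus\mathbf X]$. A hedge is a pair of non-empty c-connected sets $\mathbf F_0\subseteq\mathbf F$ such that $\mathbf F_0\subseteq\mathbf D$, $\mathbf F\cap\mathbf X\neq\emptyset$, and every vertex of $\mathbf F$ is an ancestor of $\mathbf F_0$ in $\mathcal G[\mathbf F]$.

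An effect is identifiable if and only if it has no hedge, and this can be tested in polynomial time (Shpitser and Pearl, 2006a; Shpitser, 2023, Proposition 1).

Let $\mathbf K\subseteq\mathbf V$ be a set of *protected* vertices. Only the members of the restriction set $\mathbf R=\mathbf V\setminus\mathbf K$ may be merged.

**Definition 2 (Clustering).** Let $\Pi$ be a partition of $\mathbf V$ in which each protected vertex is a singleton. The graph $\mathcal G_\Pi$ has one vertex for each block. Two distinct blocks are joined by a directed or bidirected edge whenever two of their members are. We call $\Pi$ a clustering if $\mathcal G_\Pi$ has no directed cycle. The blocks contained in $\mathbf R$, including singletons, are its clusters.

By acyclicity, a cluster meets any directed path in a set of consecutive vertices.

**Definition 3 (Identification invariance).** A clustering is invariant for a family of effects among protected variables if each of them is identifiable in both or in neither of $\mathcal G$ and $\mathcal G_\Pi$.

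An SCM for $\mathcal G$ becomes an SCM for $\mathcal G_\Pi$ when each block is read as a vector. Hence identifiability in $\mathcal G_\Pi$ always implies identifiability in $\mathcal G$.

## 3 Optimal Clustering

### 3.1 Algorithm for Finding a Small Clustering

Let $\mathbf A\subseteq\mathbf K$ be a non-empty set of possible treatments. We consider the family $\mathcal C$ of all effects $p(\mathbf y\mid\mathrm{do}(\mathbf x))$ with $\mathbf X\subseteq\mathbf A$ and $\mathbf Y\subseteq\mathbf K\setminus\mathbf X$. Let $\mathbf S$ be the union of the c-components that meet $\mathbf A$, and put
$$k=|\mathbf K|,\qquad s=|\mathbf S|,\qquad r=|\mathbf K\cup\mathbf S|,\qquad q=\min(k,s).$$

Every hedge lies in $\mathbf S$. The rest of the graph matters only through its directed paths from $\mathbf S$ to $\mathbf K$, and Algorithm 1 groups vertices by the ends of such paths. Grouping by signatures relative to terminals is familiar from mimicking networks (Hagerup et al., 1998).

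> **Algorithm 1.** Compress$(\mathcal G,\mathbf K,\mathbf A)$
>
> 1. If $k\le s$, let $\mathbf B=\mathbf K$ and $\mathcal G^*=\mathcal G$. Otherwise let $\mathbf B=\mathbf S$, and obtain $\mathcal G^*$ by reversing all directed edges.
> 2. Order $\mathcal G^*$ topologically. Let $B_1,\dots,B_q$ be the members of $\mathbf B$ in this order.
> 3. For $V\notin\mathbf B$, let $\lambda(V)$ be the set of members of $\mathbf B$ that $V$ reaches in $\mathcal G^*$ by a directed path with no intermediate vertex in $\mathbf B$.
> 4. Set $w(V)=\sum_{B_i\in\lambda(V)}2^{q+1-i}$ for $V\notin\mathbf B$, and $w(B_i)=2^{q+1-i}-1$.
> 5. Sort $\mathbf V$ by decreasing $w$, breaking ties by the order of line 2.
> 6. Return the members of $\mathbf K\cup\mathbf S$ as singletons, together with the maximal runs of consecutive vertices that lie outside $\mathbf K\cup\mathbf S$ and have equal weight.

**Theorem 4.**

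(i) *Algorithm 1 runs in $O(q(n+m))$ time. It returns a clustering that is invariant for $\mathcal C$, and the clustered graph has at most $2r-q+2^q$ vertices.*

(ii) *If $\mathbf A=\mathbf K$, the clustering also preserves the latent projection onto $\mathbf K$, and it is invariant for all conditional effects among the variables of $\mathbf K$.*

(iii) *For all $k,s\ge2$, there is an instance with $|\mathbf K|\le k$ and $|\mathbf S|\le s$ in which every invariant clustering leaves at least $\max\{k,\,2s+1,\,2^{\min(k,s)-1}\}$ vertices.*

The proof is given in Appendix A. The upper and lower bounds differ by a factor of at most five. For one treatment and one response, they are $2s+4$ and $2s+1$.

### 3.2 Complexity of Finding the Smallest Clustering

We now ask whether the best clustering of a given graph can be found. Let $\mathbf K=\{X,Y\}$ and $\mathbf A=\{X\}$, and assume that $p(y\mid\mathrm{do}(x))$ is identifiable in $\mathcal G$. Let $\mathrm{opt}(\mathcal G)$ be the smallest number of clusters in a clustering that is invariant for this effect.

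**Theorem 5.**

(i) *Whether $\mathrm{opt}(\mathcal G)\le2$ can be decided, and such a clustering found, in $O(n+m)$ time.*

(ii) *For every constant $c\ge3$, it is NP-hard to distinguish $\mathrm{opt}(\mathcal G)\le3$ from $\mathrm{opt}(\mathcal G)>c$.*

(iii) *Under the exponential time hypothesis, no polynomial-time algorithm distinguishes $\mathrm{opt}(\mathcal G)\le3$ from $\mathrm{opt}(\mathcal G)>n^{1/(3\log\log n)}$ for all large $n$.*

(iv) *Deciding whether $\mathrm{opt}(\mathcal G)\le3$ is NP-complete even when $s=4$.*

The proof is given in Appendix B. By (ii), no polynomial-time method can guarantee a number of clusters bounded by any function of the optimum, unless $\mathrm P=\mathrm{NP}$. By (iv), exact optimization is hard even where Algorithm 1 guarantees a graph of constant size.

The proof amplifies a gap by substituting a network into itself, as in Karger et al. (1997) and Kasperski and Zieliński (2009). The additional difficulty here is that the clustered graph may identify the effect through many rounds of recursion, and the lower bound must hold for all of them.

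One might hope to do better by allowing cyclic or annotated cluster graphs. The next definition covers such extensions without referring to a graphical calculus.

**Definition 6 (Adequate partition).** A partition of $\mathbf R$ is adequate if the following holds for any two SCMs compatible with $\mathcal G$ that have binary observed variables and positive distributions. If a permutation of variables within blocks transforms one observational distribution into the other, then the models agree on $p(y\mid\mathrm{do}(x))$.

Such a permutation only renames the values of each block. Every invariant clustering is therefore adequate. So is every partition for which some identifying formula refers only to $X$, $Y$ and whole blocks.

**Theorem 7.** *Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns an adequate partition with at most $n^{1-\varepsilon}\,\mathrm{opt}(\mathcal G)$ blocks.*

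The proof is given in Appendix C. Algorithm 1 approximates $\mathrm{opt}(\mathcal G)$ within $O(s)$, and Theorem 7 shows that the exponent of $s$ cannot be improved.

The reduction is from graph coloring. Combined with the recently announced hardness of coloring three-colorable graphs (OpenAI, 2026), it would give a version of Theorem 5(ii) with nine clusters. Our proof for three clusters does not use that result.

### 3.3 Detecting Single Clusters

In a graph without bidirected edges, a set $\mathbf T$ is *coherent* if each parent of $\mathbf T$ reaches each child of $\mathbf T$ by a directed path whose interior is a non-empty subset of $\mathbf T$. Parents and children are taken outside $\mathbf T$. Conduits and transit clusters are coherent. Sun et al. (2009) study a related condition for workflows and prove that optimal partitioning under it is NP-hard. For coherence, even existence is hard.

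**Theorem 8.**

(i) *Given a list of effects among protected variables, the non-empty sets $\mathbf T\subseteq\mathbf R$ whose merging is an invariant clustering can be listed with polynomial delay.*

(ii) *For every $0<\varepsilon<1$, it is NP-hard to distinguish the following cases, even without bidirected edges: some coherent subset of $\mathbf R$ has at least $n-n^\varepsilon$ vertices, or no coherent subset of $\mathbf R$ has more than one vertex.*

The proof is given in Appendix D. Unless $\mathrm P=\mathrm{NP}$, every efficient search for coherent clusters finds nothing in some graphs that consist almost entirely of one coherent cluster.

## 4 Demonstrations

### 4.1 A Graph without Coherent Clusters

Take two rows $L_1,\dots,L_N$ and $M_1,\dots,M_N$. In each row, vertex $i$ points to vertices $i+1$ and $i+3$. Add the edges $L_i\to M_i$, and protect the first three and last three vertices of each row. Algorithm 1 returns a graph whose size is bounded independently of $N$.

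However, no $\mathbf T\subseteq\mathbf R$ with at least two vertices is coherent. If $\mathbf T$ meets both rows, it has a parent in the second row and a child in the first, and no directed path joins them. If $\mathbf T$ lies in the first row, let $L_i$ and $L_j$ be its first two members. To reach the child $M_i$, every parent of $\mathbf T$ must be a parent of $L_i$. This forces $\{j-1,j-3\}\subseteq\{i,i-1,i-3\}$, which is impossible for $j>i$. The second row is symmetric under edge reversal. Thus no sequence of coherent clusterings reduces this graph.

### 4.2 Few Treatments and Many Responses

In the simulation study of Tabell et al. (2026a), the responses are leaves. Run Algorithm 1 with $\mathbf B=\mathbf S$, and move the leaves to the front of the sorted order before line 6. The order remains topological for $\mathcal G^*$, so the proof of invariance is unchanged, and the leaves no longer split any run.

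The result has at most $2^s+s-|\mathbf A|$ clusters, whatever the number of responses and the confounding outside $\mathbf S$. For three unconfounded treatments, this is eight. In their graph WIN95PTS with three treatments, conduits left a median of 24 to 32 vertices in place of the restriction set. The guarantees differ, however: their clusterings also preserve the effects among unprotected variables that remain unclustered.

## 5 Conclusion

The worst-case size of an optimal identification invariant clustering is $\Theta(k+s+2^{\min(k,s)})$, and a simple algorithm attains it. Coherent clusters cannot provide this guarantee and are hard to detect. The optimum of an individual graph is hard to approximate as soon as it requires three clusters. It remains open whether the gap in Theorem 5(iii) can be raised to a fixed power of $n$ assuming only $\mathrm P\ne\mathrm{NP}$.

## Appendix A. Proof of Theorem 4

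*Acyclicity.* We check that $w(U)\ge w(V)$ for each edge $U\to V$ of $\mathcal G^*$.

- If neither end is in $\mathbf B$, then $\lambda(U)\supseteq\lambda(V)$.
- If only $V=B_i$ is in $\mathbf B$, then $w(U)\ge2^{q+1-i}$.
- If only $U=B_i$ is in $\mathbf B$, then $\lambda(V)\subseteq\{B_{i+1},\dots,B_q\}$, so $w(V)\le2^{q+1-i}-2$.
- If both are in $\mathbf B$, the claim follows from their numbering.

Line 5 therefore gives a topological order. All blocks are intervals of this order, so $\mathcal G_\Pi$ is acyclic.

*Size and time.* Distinct labels $\lambda$ have distinct even weights, and members of $\mathbf B$ have odd weights. Hence each of the at most $2^q$ label classes is an interval. Each of the $r-q$ vertices of $(\mathbf K\cup\mathbf S)\setminus\mathbf B$ creates at most one additional run. With the $r$ singletons, there are at most $2r-q+2^q$ blocks. The labels are $q$-bit vectors computed in one backward pass, and radix sort takes $O(qn)$ time.

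*Invariance.* Fix an effect in $\mathcal C$, and note that $\mathbf X\subseteq\mathbf B$. For $B\in\mathbf B\setminus\mathbf X$, let $\mathbf E$ be the set of ancestors of $B$ in $\mathcal G^*[\mathbf V\setminus\mathbf X]$. By considering the first member of $\mathbf B$ on a path, a vertex $V\notin\mathbf B$ lies in $\mathbf E$ if and only if $\lambda(V)$ meets $\mathbf E$. Thus $\mathbf E$ is a union of blocks.

Every directed edge entering $\mathbf E$ from outside starts in $\mathbf X$, and this remains true after clustering. Hence a block that reaches $B$ while avoiding $\mathbf X$ is contained in $\mathbf E$. Conversely, paths map to walks under clustering. A vertex therefore reaches $B$ while avoiding $\mathbf X$ if and only if its block does.

Let $Z\in\mathbf S\setminus\mathbf X$ and $Y\in\mathbf Y$. If $\mathbf B=\mathbf K$, apply this statement to paths from $Z$ to $B=Y$. Otherwise apply it to reversed paths from $Y$ to $B=Z$. In both cases, $\mathbf D\cap\mathbf S$ is the same in $\mathcal G$ and $\mathcal G_\Pi$.

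In both graphs, no bidirected edge leaves $\mathbf S$, so every hedge lies in $\mathbf S$. The subgraphs induced by $\mathbf S$ coincide. The two graphs thus have the same hedges, which proves (i).

*Latent projection and conditional effects.* If $\mathbf A=\mathbf K$, then $\mathbf B=\mathbf K$ and $\mathcal G^*=\mathcal G$. Computing $\lambda$ in $\mathcal G_\Pi$ gives each cluster the label of its members, because paths map to walks and labels can only shrink along edges between clusters.

Put $\lambda(K)=\{K\}$ for $K\in\mathbf K$. The latent projection has an edge $K\to K'$ exactly when $K'\in\lambda(V)$ for a child $V$ of $K$. For $K\ne K'$, it has an edge $K\leftrightarrow K'$ exactly when $K\in\lambda(U)$ and $K'\in\lambda(V)$ for some $U,V$ with $U=V$ or $U\leftrightarrow V$. Clustering changes neither condition.

Latent projection preserves d-separation (Verma, 1993), and it commutes with deleting the edges into or out of protected vertices. The complete algorithm of Shpitser and Pearl (2006b) uses only d-separations in such graphs to reduce a conditional effect to an unconditional effect on the same variables with the same identifiability. It thus reaches the same member of $\mathcal C$ in both graphs, and (ii) follows from (i).

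*Lower bounds.* The bound $k$ is immediate.

For the bound $2s+1$, take the path
$$M_1\to Z_1\to M_2\to\cdots\to Z_{s-1}\to M_s\to Y$$
and all edges $X\to M_i$ and $X\leftrightarrow Z_i$. Protect the treatment $X$ and the response $Y$. There is no hedge, because $X$ has no child in its c-component. A cluster $T$ with at least two vertices contains some $M_i$ and some $Z_j$, which makes $(\{T\},\{T,X\})$ a hedge. Hence all $2s+1$ vertices must remain.

For the last bound, let $d=\min(k,s)-1$. Protect a treatment $X$ and responses $Y_1,\dots,Y_d$. Add the edge $X\to Z_1$ and the path $X\leftrightarrow Z_d\leftrightarrow\cdots\leftrightarrow Z_1$. For each $I\subseteq\{1,\dots,d\}$, add a vertex $V_I$ with parents $Z_i$ for $i\in I$ and children $Y_j$ for $j\notin I$.

A hedge for $p(y_j\mid\mathrm{do}(x))$ would contain $X$ and its child $Z_1$, and therefore all of $\mathbf S$. As $Z_j$ has no child in $\mathbf S$, it would lie in $\mathbf F_0$. But $Z_j$ is not an ancestor of $Y_j$, so the effect is identifiable.

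Suppose that $V_I$ and $V_J$ share a cluster and $j\in I\setminus J$. Then the block of every $Z_i$ reaches $Y_j$ while avoiding $X$. These blocks form a set $\mathbf F_0$ for which $(\mathbf F_0,\mathbf F_0\cup\{X\})$ is a hedge. An invariant clustering therefore has at least $2^d$ clusters. ∎

## Appendix B. Proof of Theorem 5

### B.1 Two Clusters

There are constantly many causal graphs $\mathcal H$ on $\{X,Y,T_1,T_2\}$ in which the effect is identifiable. For each of them, we seek an assignment of $\mathbf R$ to $\{T_1,T_2\}$ under which every edge of $\mathcal G$ either lies within a cluster or maps to an edge of $\mathcal H$.

Each edge constrains at most two Boolean choices. This is an instance of 2-SAT, which is solvable in linear time (Aspvall et al., 1979). A solution makes $\mathcal G_\Pi$ a subgraph of $\mathcal H$, so it has no cycle and no hedge. Conversely, every invariant clustering with at most two clusters solves one of these instances. This proves (i).

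### B.2 Ranks

The next lemma records the order in which the identification procedure of Tian and Pearl (2002) discards vertices.

**Lemma 9.** *Suppose that $X$ is the only parent of $Y$ and that $p(y\mid\mathrm{do}(x))$ is identifiable in $\mathcal G_\Pi$. There is a rank function $\theta:\mathbf V\to\mathbb N\cup\{\infty\}$, constant on blocks and infinite only at $Y$, such that:*

(R1) *if $U\to V$ and $\theta(U)<\theta(V)$, then $\theta(U)$ is even;*

(R2) *if $U\leftrightarrow V$ and $\theta(U)<\theta(V)$, then $\theta(U)$ is odd.*

*Proof.* Start from $\mathcal G_\Pi$ and proceed in steps $1,2,\dots$ At odd steps, keep only the ancestors of $Y$ in the current graph. At even steps, keep only the c-component of $Y$. The process stabilizes at a c-connected set $\mathbf F$ whose members all reach $Y$ within $\mathbf F$. If $\mathbf F\ne\{Y\}$, then $X\in\mathbf F$ and $(\{Y\},\mathbf F)$ is a hedge. Hence $\mathbf F=\{Y\}$.

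Let $\theta(V)$ be the step at which the block of $V$ is discarded, with $\theta(Y)=\infty$. An odd step cannot discard a parent of a surviving block. An even step cannot discard a bidirected neighbor of one. ∎

### B.3 A Recursive Network

An instance of positive one-in-three satisfiability consists of a set $\Sigma$ and $h$ three-element subsets, called clauses. A solution is a set $I\subseteq\Sigma$ that meets each clause exactly once. The problem is NP-complete (Schaefer, 1978). The standard reduction from 3-SAT has linear size, so the exponential time hypothesis excludes algorithms running in time $2^{o(h)}$ (Impagliazzo et al., 2001).

We define directed networks $\Gamma_t$, each with a source, a sink and edge labels in $\Sigma^t$. The network $\Gamma_0$ is one edge with the empty label. To form $\Gamma_{t+1}$, take each clause and each of its six orderings $(a,b,c)$. Join the source to the sink by three copies of $\Gamma_t$ in series, and prefix their labels by $a$, $b$ and $c$, respectively. Then $\Gamma_t$ has $(18h)^t$ edges. We call a path from the source to the sink a *route*.

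Given $\tau:\Sigma^t\to\mathbb N\cup\{\infty\}$, write $\tau(e)$ for its value at the label of an edge $e$. The *width* of a path is the minimum of $\tau$ on it, and the empty path has infinite width. Let $\omega$ be the largest width of a route. An edge $e$ is *exposed* if $\tau(e)\le\omega$ and some path from its head to the sink has width at least $\tau(e)$.

**Lemma 10.**

(a) *If $I$ is a solution, every route of $\Gamma_t$ has exactly one edge with a label in $I^t$.*

(b) *If there is no solution, then for every $\tau$ some route has at least $2^t$ exposed edges.*

*Proof.* Both claims hold for $t=0$. For (a), a route of $\Gamma_{t+1}$ crosses exactly one copy whose prefix is in $I$, and induction applies.

For (b), let $\omega_a$ be the largest width of a route through a copy with prefix $a$. Then $\omega$ is the maximum over clauses $C$ of $\min_{a\in C}\omega_a$. The set $\{a:\omega_a\le\omega\}$ therefore meets every clause. It is not a solution, so it meets some clause at least twice. Order this clause so that $\omega_a\le\omega_b\le\omega_c$. Then $\omega_b\le\omega$.

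Consider the three copies belonging to this ordering. An edge exposed within the first or second copy has value at most $\omega_a$ or $\omega_b$, respectively. Its witnessing path can be continued along widest routes of the later copies, so the edge is also exposed in $\Gamma_{t+1}$. Concatenate the routes given by induction in the first two copies with any route of the third. The result has at least $2^{t+1}$ exposed edges. ∎

### B.4 The Reduction

Call the vertices of $\Gamma_t$ *junctions*, and let $W$ be the source and $J^*$ the sink. Construct $\mathcal G_t$ as follows.

1. Subdivide each edge $e$ by a vertex $M_e$.
2. Add $J^*\to X\to Y$ and $W\leftrightarrow Y$.
3. Add $J\leftrightarrow X$ for every junction $J$.
4. Add $M_e\leftrightarrow M_f$ whenever $e\ne f$ have the same label.

Here $\mathbf D=\{Y\}$. A hedge would contain $W$, the only bidirected neighbor of $Y$. But $W$ has no child in its c-component. Hence the effect is identifiable in $\mathcal G_t$.

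*Completeness.* Let $I$ be a solution, and let $\mathbf T_2$ consist of the vertices $M_e$ with labels in $I^t$. Every other vertex $V\in\mathbf R$ lies on a subdivided route. By Lemma 10(a), all paths from $W$ to $V$ contain the same number of members of $\mathbf T_2$, either zero or one. Put $V$ in $\mathbf T_1$ in the first case and in $\mathbf T_3$ in the second.

The directed edges of the clustered graph are
$$T_1\to T_2\to T_3\to X\to Y.$$
Its bidirected edges are among $T_1\leftrightarrow Y$, $T_1\leftrightarrow X$, $T_1\leftrightarrow T_3$ and $T_3\leftrightarrow X$. The only bidirected neighbor of $Y$ is $T_1$, which has no child in its c-component. There is no hedge, so $\mathrm{opt}(\mathcal G_t)\le3$.

*Soundness.* Suppose that there is no solution. Take any invariant clustering and its ranks from Lemma 9. By (R1) and the edge $X\to Y$, the rank $\theta(X)$ is even. By (R2) and the edge $W\leftrightarrow Y$, the rank $\theta(W)$ is odd. The edge $W\leftrightarrow X$ then gives $\theta(W)<\theta(X)$. Also by (R2),
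$$\text{every junction of rank less than }\theta(X)\text{ has odd rank.}\tag{1}$$

If $M_e$ has even rank, then by (R2) this is the largest rank among the vertices with the same label. Define $\tau$ at that label to be this rank. Set $\tau=\infty$ at labels with no vertex of even rank. Thus
$$\theta(M_e)\le\tau(e),\quad\text{with equality if }\theta(M_e)\text{ is even.}\tag{2}$$

We claim that if $\rho\le\theta(X)$ and $J$ is a junction with $\theta(J)<\rho$, then every path from $J$ to the sink has width less than $\rho$. Extend the subdivided path to $X$, and take its last vertex of rank less than $\rho$. This vertex has even rank by (R1). By (1) it is some $M_f$, and by (2) we have $\tau(f)<\rho$. This proves the claim.

With $J=W$ and $\rho=\theta(X)$, the claim gives $\omega<\theta(X)$. Now let $e$ be an exposed edge with head $J$. Then $\tau(e)<\theta(X)$, so $\tau(e)$ is finite and even. Applied to the witnessing path with $\rho=\tau(e)$, the claim gives $\theta(J)\ge\tau(e)$. Equality is excluded by (1). Therefore
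$$\theta(M_e)\le\tau(e)<\theta(J),$$
and $M_e$ and $J$ belong to different clusters.

By Lemma 10(b), some directed path within $\mathbf R$ changes cluster at least $2^t$ times. It cannot return to a cluster it has left, so $\mathrm{opt}(\mathcal G_t)>2^t$.

*Choice of parameters.* We have $(18h)^t\le n\le2(18h)^t+3$. A constant $t$ with $2^t\ge c$ gives a polynomial-time reduction and proves (ii).

For (iii), take $t=\lceil\sqrt h\,\rceil$. Then $\log\log n\ge\frac12\log h$, and for large $h$
$$\frac{\log n}{3\log\log n}\le\frac{t\log(18h)+2}{\frac32\log h}\le t.$$
A polynomial-time algorithm for the stated gap would solve the satisfiability instance in time $2^{O(\sqrt h\log h)}=2^{o(h)}$.

### B.5 A c-Component of Size Four

Membership in NP follows from the polynomial-time test for hedges. For hardness, modify $\mathcal G_1$ by adding a vertex $P$ with $P\to W$. For each junction $J\notin\{W,J^*\}$, replace $J\leftrightarrow X$ by $J\leftrightarrow P$. Then $\mathbf S=\{X,Y,W,J^*\}$, and the effect is identifiable as before. A solution gives three clusters as in Section B.4, with $P\in\mathbf T_1$.

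Conversely, take an invariant clustering with at most three clusters. Again $\theta(W)$ is odd, $\theta(X)$ is even, and $\theta(W)<\theta(X)$. The two edges between $J^*$ and $X$ force $\theta(J^*)=\theta(X)$. On each subdivided route, the last vertex of rank less than $\theta(X)$ has even rank. Hence there are exactly three clusters with distinct ranks: $\mathbf T_1\ni W$, a cluster $\mathbf T_2$ of even rank, and $\mathbf T_3\ni J^*$. Every route visits them in this order.

By (R1) and the edge $T_1\to T_2$, the cluster $\mathbf T_2$ has the smallest rank. By (R2), no bidirected edge leaves it. Acyclicity gives $P\in\mathbf T_1$. Thus $\mathbf T_2$ contains no junction and is a union of label classes. Each route meets $\mathbf T_2$ in a non-empty set of consecutive vertices, which must be a single $M_e$. The labels occurring in $\mathbf T_2$ form a solution, which proves (iv). ∎

## Appendix C. Proof of Theorem 7

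Let $H$ be a simple undirected graph with $\nu$ vertices and chromatic number $\chi$. For each vertex $i$ of $H$, the causal graph $\mathcal G_H$ has vertices $W_i,Z_i,M_i$ and edges
$$Z_i\to X\to M_i\to Y,\qquad X\leftrightarrow W_i\leftrightarrow M_i\leftrightarrow Z_i.$$
For each edge $ij$ of $H$, add $W_i\to Z_j$ and $W_j\to Z_i$.

*Identifiability.* The set $\mathbf D$ consists of $Y$ and the vertices $M_i$, with no bidirected edges among them. As $Y$ has no bidirected neighbor, a hedge must have $\mathbf F_0=\{M_i\}$ for some $i$.

For $j\ne i$, the vertex $M_j$ is not an ancestor of $M_i$, so $M_j\notin\mathbf F$. Then $Z_j\notin\mathbf F$, because its only bidirected neighbor is $M_j$. Consequently $W_i$ has no child in $\mathbf F$, so $W_i\notin\mathbf F$. But then no bidirected path within $\mathbf F$ joins $M_i$ to $X$. Hence there is no hedge.

*Upper bound.* Given a proper coloring of $H$, merge the vertices $W_i$ by color, and do the same for the $Z_i$ and for the $M_i$. The result is $\mathcal G_{H'}$ for a simple graph $H'$ on the colors. Thus $\mathrm{opt}(\mathcal G_H)\le3\chi$.

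*Lower bound.* Let $ij$ be an edge of $H$. We construct two SCMs with values in $\{-1,1\}$. Let $U_1,U_2,\xi_1,\xi_2,\xi_3$ be independent signs, where $U_1,U_2$ have mean zero and $\xi_1,\xi_2,\xi_3$ have mean $1/2$. In each model, the observed variables without an equation below are independent fair signs.

In the first model, $U_1$ represents $X\leftrightarrow W_i$, $U_2$ represents $W_i\leftrightarrow M_i$, and
$$W_i=U_1U_2,\quad Z_j=W_i\xi_1,\quad X=Z_jU_1,\quad M_i=XU_2\xi_2,\quad Y=M_i\xi_3.$$
In the second model, $\xi_1$ represents $M_j\leftrightarrow Z_j$, and
$$Z_j=W_i\xi_1,\quad M_j=\xi_1\xi_2,\quad Y=M_j\xi_3.$$

In the first model, $X=U_2\xi_1$ and $M_i=\xi_1\xi_2$. Moreover, $(W_i,X)$ is uniform and independent of $(\xi_1,\xi_2,\xi_3)$. The two observational distributions are therefore positive and differ only by exchanging $M_i$ and $M_j$. Under $\mathrm{do}(x)$, however, $Y$ has mean $0$ in the first model and mean $1/8$ in the second.

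An adequate partition must thus separate $M_i$ from $M_j$. Coloring $i$ by the block of $M_i$ gives a proper coloring of $H$.

Since $n=3\nu+2$, an algorithm as in the theorem would color $H$ with at most $3(3\nu+2)^{1-\varepsilon}\chi\le\nu^{1-\varepsilon/2}\chi$ colors for large $\nu$. Approximating the chromatic number within $\nu^{1-\delta}$ is NP-hard for every $\delta>0$ (Zuckerman, 2007). ∎

## Appendix D. Proof of Theorem 8

*Listing invariant clusters.* Fix a topological order. Call $\mathbf T$ *valid* if merging it is an invariant clustering. Let $\mathbf T'$ be obtained from a valid set with at least two vertices by deleting its last vertex.

A directed path between members of $\mathbf T'$ stays in $\mathbf T$ and cannot visit the deleted vertex. Hence merging $\mathbf T'$ creates no cycle. The graph obtained by merging $\mathbf T$ is a clustering of the graph obtained by merging $\mathbf T'$. Every effect identifiable in the former is identifiable in the latter, so $\mathbf T'$ is valid.

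Start a depth-first search from the singletons, extending each valid set by one vertex later than all its members. The search visits every valid set once. Between two outputs, it makes $O(n^2)$ validity tests, each in polynomial time. This proves (i).

*Construction.* For (ii), let $\varphi$ be a 3-CNF formula. We build a graph with three layers: protected sources, the set $\mathbf R$, and protected sinks. All edges go from one layer to the next. A vertex of $\mathbf R$ *covers* a pair $(P,C)$ if it has parent $P$ and child $C$. A set $\mathbf T\subseteq\mathbf R$ is coherent exactly when its members cover every pair formed by a parent and a child of $\mathbf T$.

For each variable or clause $a$ of $\varphi$, create a *main* source $P_a$ and a main sink $C_a$. The members of $\mathbf R$ and their main neighbors are as follows.

- Each literal of a clause $j$ gives a vertex with parent $P_j$ and child $C_j$. It also has parent $P_u$ if the literal is $u$, and child $C_u$ if the literal is $\neg u$.
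- Each pair $(P,C)$ of a main source and a main sink, except the pairs $(P_a,C_a)$, gives two *twin fillers* with these two main neighbors. Each main source or sink also gives two twin fillers with only that main neighbor.
- A vertex $Q_1$ has all clause sources as parents, and a vertex $Q_2$ has all clause sinks as children.
- A vertex $Q_3$ and any number of padding vertices have no main neighbors.

Give each $V\in\mathbf R$ a code $z(V)\in\{0,1\}^d$, where $d=O(\log|\mathbf R|)$. Let $z(Q_1)=z(Q_2)=0^d$ and $z(Q_3)=1^d$. Apart from this one coincidence, choose all codes to be distinct, and give twins complementary codes.

For $g\in\{1,2\}$, $i\le d$ and $b\in\{0,1\}$, add a source $P^g_{i,b}$ and a sink $C^g_{i,b}$. We call these the *tags* of system $g$ with bit $b$. Join $Q_g$ to all tags of system $g$. Join every other $V\in\mathbf R$ to the tags of system $g$ with $b=z_i(V)$.

*Soundness.* Let $\mathbf T$ be coherent with $|\mathbf T|\ge2$. If $Q_g\notin\mathbf T$, then two members of $\mathbf T$ have codes that differ at some position $i$. The pair $(P^g_{i,0},C^g_{i,1})$ must then be covered, but only $Q_g$ covers it. Hence $Q_1,Q_2\in\mathbf T$.

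It follows that each clause pair $(P_j,C_j)$ is covered, so $\mathbf T$ contains a literal vertex of every clause. No vertex covers a variable pair $(P_u,C_u)$, so these literals are consistent. Thus $\varphi$ is satisfiable.

*Completeness.* Given a satisfying assignment, forbid $P_u$ when $u$ is false and $C_u$ when $u$ is true. Let $\mathbf T$ contain all members of $\mathbf R$ with no forbidden neighbor. Consider a parent and a child of $\mathbf T$.

- If both are main vertices, a filler or the vertex of a true literal covers them.
- If exactly one is a main vertex, one of its twin fillers covers them.
- If both are tags of system $g$, then $Q_g$ covers them.
- If they are tags of different systems and one has bit zero, the vertex $Q_g$ of the other tag's system covers them. If both have bit one, $Q_3$ covers them.

Hence $\mathbf T$ is coherent. It omits only $O(|\varphi|^2+\log n)$ vertices of the graph. Polynomially many padding vertices make this number at most $n^\varepsilon$. ∎
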